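\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{On 3-sums and the diameter of totally unimodular polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $P=\{x\in\R^n\colon Ax\le b\}$ be a polytope, where $A$ is a totally
unimodular matrix with $m$ rows. By Seymour's theorem, such a system is
assembled from networks, dual networks and one sporadic system by 1-, 2-
and 3-sums. We prove that if $q$ of these operations are 3-sums, then $P$
has diameter $O\bigl(m\,(q+1)^7\log^2(q+2)\bigr)$. The dimension and the
number of 1- and 2-sums do not enter. The diameter is thus linear in $m$
for bounded $q$, which is best possible, and $m^{1+o(1)}$ for $q=m^{o(1)}$.

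For a system of $m$ difference constraints, bounded or not, we obtain the
bound $2m$. The previous bound, due to Borgwardt, Finhold and Hemmecke,
was $O(\min\{mn,n^3\})$.
\end{abstract}

\section{Introduction}

The \emph{diameter} of a pointed polyhedron $P=\{x\in\R^n\colon Ax\le b\}$
is the largest distance between two vertices in the graph formed by its
vertices and edges. Hirsch conjectured that it is at most $m-n$, where $m$
is the number of rows of $A$. This is false even for
polytopes~\cite{San}, and the general upper bounds, starting with that of
Kalai and Kleitman~\cite{KK}, are superpolynomial.

Much more is known if $A$ is \emph{totally unimodular}, that is, if all its
sub-determinants are $0$ or $\pm1$. Dyer and Frieze~\cite{DF} gave the
first polynomial bound. Bonifas, Di Summa, Eisenbrand, H\"ahnle and
Niemeier~\cite{BDEHN} proved a bound in terms of $n$ and the largest
sub-determinant, which is $O(n^{3.5}\log n)$ for totally unimodular
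polytopes. Dadush and H\"ahnle~\cite{DH} lowered this to $O(n^3\log n)$;
see also~\cite{NSS} for a bound that depends on $b$. These results leave
the following question open.
\begin{quote}
Is the diameter of a totally unimodular polytope linear, or nearly linear,
in $m$?
\end{quote}

Balinski~\cite{Bal} proved the Hirsch bound for dual transportation
polyhedra of complete bipartite graphs, and Borgwardt, De Loera and
Finhold~\cite{BDF} proved it for network-flow polytopes. For the dual of a
general network, Borgwardt, Finhold and Hemmecke~\cite{BFH} obtained
$O(\min\{mn,n^3\})$. Borgwardt, Grewe and Lee~\cite{BGL} proposed to
approach the general case through Seymour's decomposition
theorem~\cite{Sey}. Their bound for a single 2-sum is quadratic in the
diameters of the summands, and for a 3-sum they bound distances on certain
faces.

We give a bound for every totally unimodular polytope that is linear in
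$m$ and polynomial in the number of 3-sums. A subspace $W\subseteq\R^E$ is
\emph{regular} if it is the column space of a totally unimodular matrix.
Its nonzero vectors of minimal support are multiples of $\{0,\pm1\}$-vectors,
which we call \emph{circuits}. Their supports are the circuits of a regular
matroid $M(W)$. Seymour's theorem says that $M(W)$ can be built by 1-, 2-
and 3-sums from graphic matroids, cographic matroids and copies of the
ten-element matroid $R_{10}$. Let $q(W)$ be the least number of 3-sums in
such a construction.

\begin{theorem}\label{thm:main}
Let $P=\{x\in\R^n\colon Ax\le b\}$ be a polytope, where $A$ is totally
unimodular with $m$ rows and column space $W$, and let $q=q(W)$. The
diameter of $P$ is $O\bigl(m\,(q+1)^7\log^2(q+2)\bigr)$.
\end{theorem}

The cube shows that the dependence on $m$ is optimal. The theorem does not
settle the question above: $q$ can be of order $m$, and then the bound
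of~\cite{DH} is better.

\subsection*{The proof method}

The map $x\mapsto Ax$ identifies $P$ with $W\cap[a,b]$, where the lower
bounds $a$ are chosen so as to be redundant. We work with polytopes of this
form. Up to translation, their faces are again of this form. We use basic
facts on regular subspaces and matroid sums from \cite[Chapter~19]{Sch}
and~\cite{Ox}.

Call a regular subspace \emph{plain} if its matroid has no minor isomorphic
to Seymour's twelve-element matroid $R_{12}$. Since $R_{12}$ is 3-connected,
this property is preserved by 1- and 2-sums. In particular, $W$ is plain if
$q(W)=0$. Our proof rests on two lemmas. The first says that any two points
of $P$ are joined through few plain slices of small codimension.

\begin{lemma}\label{lem:slices}
Let $W$ be regular with $q=q(W)\ge1$, and let $u,v\in P=W\cap[a,b]$. There
are points $u=p^0,\dots,p^J=v$ of $P$, with $J=O(q^4\log 2q)$, and plain
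subspaces $W_1,\dots,W_J$ of codimension at most $3q$ in $W$, such that
$p^j-p^{j-1}\in W_j$ for all $j$.
\end{lemma}

The second says that each slice is crossed in linearly many steps.

\begin{lemma}\label{lem:plain}
If $W\subseteq\R^E$ is plain, then $W\cap[a,b]$ has diameter $O(|E|)$.
\end{lemma}

An edge of a slice need not be an edge of $P$, but it lies in a face of
dimension $O(q)$. At this point it is essential that the bounds
of~\cite{BDEHN,DH} depend on the dimension alone.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:plain} we may assume $q\ge1$. Let $u,v$ be vertices, apply
Lemma~\ref{lem:slices} and put $P_j=P\cap(p^j+W_j)$. Then $u$ is a vertex of
$P_1$ and $v$ is a vertex of $P_J$.

The polytope $P_j\cap P_{j+1}$ is a nonempty section of $P$ of codimension
at most $6q$. Hence a vertex of it lies in a face $G_j$ of $P$ of dimension
at most $6q$. The sets $G_j\cap P_j$ and $G_j\cap P_{j+1}$ are nonempty
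faces of the two slices, so $G_j$ contains a vertex of each. Join the two
vertices selected in $P_j$ by a path of $O(m)$ edges of $P_j$, using
Lemma~\ref{lem:plain}. Each of these edges lies in a face of $P$ of
dimension at most $3q+1$.

We obtain a sequence of $O(Jm)$ faces of $P$ from $u$ to $v$, each of
dimension at most $6q$. Consecutive faces intersect and therefore share a
vertex. By~\cite{DH}, each face has diameter $O(q^3\log 2q)$.
\end{proof}

\subsection*{Organization of the paper}

Section~\ref{sec:slices} proves Lemma~\ref{lem:slices}. The proof of
Lemma~\ref{lem:plain} takes two sections. A decomposition may be arbitrarily
deep, so we cannot afford to lose even a constant factor at a 2-sum.
Section~\ref{sec:direct} therefore constructs walks in the building blocks
that pass each of arbitrarily many thresholds at most once, and
Section~\ref{sec:glue} glues these walks. Section~\ref{sec:unbounded} treats
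unbounded systems of difference constraints.

\section{Plain slices}\label{sec:slices}

\subsection{Turning 3-sums into 2-sums}

Suppose that $M(W)$ is the 1-, 2- or 3-sum of two regular matroids along a
set $T$, which is empty, a single element or a triangle. We use the
standard linear description of these sums. The summands are represented by
regular subspaces $W'$ and $W''$, and $W$ is obtained by taking all pairs
$x'\in W'$, $x''\in W''$ that agree on $T$ and dropping the coordinates in
$T$. (For a triangle, signs are chosen so that the circuits supported on $T$
coincide.) Every circuit of $W$ comes from a pair $x',x''$, each a circuit or
zero, with at most one nonzero entry on $T$.

Unfold a construction of $M(W)$ with $q$ 3-sums, and keep all the dropped
coordinates. This gives a space $\widetilde W$ that projects onto $W$. Let
$\Theta$ be the set of the $3q$ coordinates that belong to the triangles. By
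induction, every circuit $g$ of $W$ has a lift $\tilde g\in\widetilde W$ with
entries $0,\pm1$ and at most one nonzero entry on each triangle. Fix such a
lift, and let $W_g$ be the projection to $W$ of
\[
\{\tilde x\in\widetilde W\colon \tilde x_e=0
\text{ for all } e\in\Theta \text{ with }\tilde g_e=0\}.
\]

\begin{lemma}\label{lem:Wg}
The subspace $W_g$ is plain and has codimension at most $3q$ in $W$.
\end{lemma}

\begin{proof}
We imposed at most $3q$ equations. For plainness, follow the construction.
The building blocks are plain. At each 3-sum, at least two coordinates of
the triangle are now set to zero in both summands. The summands, which are
plain by induction, are thus glued along at most one coordinate. The result
is a 2-sum or a direct sum of minors of them, and so it is plain.
\end{proof}

\subsection{Crossing a zonotope}

There may be exponentially many spaces $W_g$ in terms of $q$. The next lemma
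shows that polynomially many suffice. Its short steps use the familiar bound
on $\ell_1$-sensitivities through an Auerbach basis, cf.~\cite{LS}. The
alternation between short and long steps is in the spirit of Vavasis and
Ye~\cite{VY}.

\begin{lemma}\label{lem:zono}
Let $h_1,\dots,h_N\in\{0,\pm1\}^d$ and $\lambda_1,\dots,\lambda_N>0$. The
points $0$ and $\sum_i\lambda_ih_i$ are joined inside the zonotope
$Z=\sum_i[0,\lambda_ih_i]$ by $O(d^4\log 2d)$ segments, each parallel to
some $h_i$.
\end{lemma}

\begin{proof}
Discard zero vectors and merge equal ones, so that $N\le3^d$. Assume
$\lambda_1\ge\dots\ge\lambda_N$. For $s\ge0$ let
\[
z_i(s)=\tfrac12\min\{\lambda_i,s\}\,h_i,\qquad c(s)=\sum_iz_i(s).
\]
Then $c(0)=0$, and $c(\lambda_1)$ is the center of $Z$. By symmetry it is
enough to join these two points. Call $i$ and $\lambda_i$ \emph{critical} if
$h_i$ is not in the span of $h_1,\dots,h_{i-1}$, and put
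$\Gamma=2\cdot3^d\,d!$. We show that $d$ segments lead from $c(s)$ to
$c(s')$, where $s<s'$, in each of two cases. Write $D=c(s')-c(s)$.

\emph{Short steps: $s'\le(1+1/d)s$.} Put $z_i=z_i(s)$ and
$Y=\sum_i[-z_i,z_i]$, so that $c(s)+Y\subseteq Z$. Let $\|\cdot\|$ be the
norm on the span of $Y$ with unit ball $Y$. Its dual norm is
$\theta\mapsto\sum_i|\theta(z_i)|$. Choose a basis $(\theta_k)$ in the dual
unit ball with largest absolute determinant. Every element of this ball has
coefficients in $[-1,1]$, so
\[
\sum_i\|z_i\|\le\sum_i\sum_k|\theta_k(z_i)|\le d .
\]
Now $D$ is a combination of the $z_i$ with coefficients in $[0,1/d]$. Hence
the linear program
$\min\{\sum_i\alpha_i\|z_i\|\colon\sum_i\alpha_iz_i=D,\ \alpha\ge0\}$ has
value at most $1$. A basic optimal solution has at most $d$ nonzero terms,
and all their partial sums lie in $Y$.

\emph{Long steps: no critical value lies in $(s,\Gamma s')$.} The vectors
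$h_i$ with $i$ critical and $\lambda_i>s$ form a basis of the span of all
$h_i$ with $\lambda_i>s$, and this span contains $D$. Each of these critical
indices has $\lambda_i\ge\Gamma s'$. Write $D=\sum_i\alpha_ih_i$ in this
basis. As $\|D\|_\infty\le3^ds'/2$, Cramer's rule gives
$|\alpha_i|\le\Gamma s'/4\le\lambda_i/4$. The point
\[
c(s)+\sum_{\alpha_i>0}\alpha_ih_i=c(s')+\sum_{\alpha_i<0}|\alpha_i|h_i
\]
is therefore reached inside $Z$ from both $c(s)$ and $c(s')$ by adding one
term at a time.

Let $s$ increase from $0$ to $\lambda_1$. Use short steps on the intervals
$[\lambda_i/\Gamma,\lambda_i]$ with $i$ critical, and one long step on each
gap. There are at most $d$ critical indices, so the number of steps is
$O(d^2\log\Gamma)=O(d^3\log2d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slices}]
Assume $u\ne v$. Write $v-u=\sum_i\lambda_ig_i$, where $\lambda_i>0$ and the
$g_i$ are circuits whose signs conform to those of $v-u$. Then
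$u+\sum_i\mu_ig_i\in P$ whenever $0\le\mu\le\lambda$. Apply
Lemma~\ref{lem:zono} with $d=3q$ to the restrictions $h_i$ of the
$\tilde g_i$ to $\Theta$. (If they are all zero, use one trivial segment.)
Write the $j$-th breakpoint of the path as $\sum_i\mu_i^jh_i$ with
$0\le\mu^j\le\lambda$, taking $\mu^0=0$ and $\mu^J=\lambda$. Put
$p^j=u+\sum_i\mu_i^jg_i$. If the $j$-th segment is parallel to $h_k$, then
the restriction of $\sum_i(\mu_i^j-\mu_i^{j-1})\tilde g_i$ to $\Theta$ is a
multiple of $h_k$. Thus $p^j-p^{j-1}\in W_{g_k}$, and Lemma~\ref{lem:Wg}
applies.
\end{proof}

\section{Direct walks}\label{sec:direct}

Let $W\subseteq\R^E$ be a subspace. Give each coordinate $e$ a finite
nonempty set $R_e\subset\R$ of \emph{walls}. A \emph{point} is a vector
$x\in W$ with $\min R_e\le x_e\le\max R_e$ for all $e$. Coordinate $e$ is
\emph{pinned} at $x$ if $x_e\in R_e$. A point is a \emph{vertex} if no
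nonzero vector of $W$ vanishes on all its pinned coordinates. A segment
$[x,x']$ between points is a \emph{move} if the vectors of $W$ that vanish on
all $e$ with $x_e=x'_e\in R_e$ form a space of dimension at most one. A move
may cross many walls. A \emph{walk} is a sequence of consecutive moves.

For points $x,y$, the \emph{interval} of $e$ is the smallest closed interval
that contains $x_e$ and $y_e$ and whose ends are walls. Let $B(x,y)$ be the
polytope of all $z\in W$ whose coordinates lie in these intervals. Note that
$B(z,z')\subseteq B(x,y)$ for $z,z'\in B(x,y)$. A walk \emph{crosses
$\omega\in R_e$ twice} if $z_e-\omega$ has signs $+,-,+$ or $-,+,-$ at three
of its points $z$, in this order. A walk starting at $x$ is \emph{direct for
$y$} if it stays in $B(x,y)$ and crosses no wall twice.

We use two observations freely. First, a walk from $x$ that is direct for
some $y'\in B(x,y)$ is direct for $y$. Second, if a walk from $x$ to $x'$ and
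a walk from $x'$ are both direct for $y$, then so is their concatenation.
Indeed, only walls strictly between $x_e$ and $y_e$ can be crossed. If $x'$
is strictly on the side of $x$, then the first walk has not crossed the
wall. Otherwise all of $B(x',y)$ is weakly on the side of $y$.

We call $W$ \emph{$K$-navigable} if the following hold for every choice of
walls and every vertex $x$.
\begin{itemize}
\item[(C)] For every vertex $y$, there is a walk from $x$ to $y$ that is
direct for $y$ and has at most $K|E|$ moves.
\item[(S)] Let $y$ be a point, and let $t$ be a coordinate with no wall in
the closed interval between $x_t$ and $y_t$. There is a walk from $x$ that is
direct for $y$, has at most $K|E|$ moves, and changes coordinate $t$
monotonically from $x_t$ to $y_t$.
\end{itemize}
Monotonicity is meant in the weak sense, and in (S) we may assume
$x_t\ne y_t$. Navigability is invariant under rescaling coordinates.

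\subsection{Circulations}

The next proof adapts the algorithm of~\cite{BDF}. The idea of using the
parent arc of the target tree last is theirs.

\begin{lemma}\label{lem:circ}
The space of circulations of a directed graph is $2$-navigable.
\end{lemma}

\begin{proof}
We begin with (C). Arcs with $x_e=y_e\in R_e$ will never be changed. Ignore
them and treat the components of the remaining graph one at a time. A loop
takes one move. So consider a connected graph without loops and without such
arcs, on which $y-x$ is a circulation. The unpinned arcs of a vertex form a
forest. Let $F$ be a spanning tree containing the arcs that are unpinned at
$y$. \emph{Assume for now that no arc of $F$ is pinned at $y$.} Root $F$ at a
node $r$, and let $f_w$ be the arc between $w\ne r$ and its parent.

Below, $x$ denotes the current vertex. For an arc $e$ at a node $w$, let
$\delta(w,e)$ be the signed amount of flow that must still be pushed from
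$w$ through $e$ to reach $y_e$. The two ends of an arc have opposite values,
and $\sum_e\delta(w,e)=0$ at each node $w$.

We maintain a spanning tree $T$ containing all unpinned arcs, and an
\emph{active} node $\sigma$. The \emph{exit} of any other node is the first
arc on its path to $\sigma$ in $T$. Each node $w$ has a list of its incident
arcs, with $f_w$ last. While the list of $\sigma$ is nonempty, $\sigma$
removes the first arc $e$ from it. It \emph{skips} $e$ if $e\notin F$ and
$\delta(\sigma,e)\le0$, or if $e=f_w$ for a child $w$ that has already taken
$f_w$. Otherwise $\sigma$ \emph{takes} $e$ as its exit. This exit is called
\emph{final} if $e=f_\sigma$. There are two cases.
\begin{itemize}
\item If $e\in T$, the other end of $e$ becomes active.
\item If $e\notin T$, the exits form a cycle in $T+e$. It contains a
non-final exit, because $F$ is a tree. Push flow along the exits of the
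cycle until a non-final one reaches the end, in the direction of the push,
of its interval in $B(x,y)$. Here $x$ is the vertex before the push.
\emph{Drop} this arc from $T+e$. The node whose exit it was becomes active.
\end{itemize}
All other nodes keep their exits. In particular, a node with a final exit
never becomes active again.

Say that $w$ has \emph{finished} $e$ if it has skipped $e$, or has taken $e$
and then become active again. We claim that $\delta(w,e)\le0$ from then on.

Let $e\notin F$. Then $y_e$ is an end of the interval of $e$, so $x_e$ never
passes $y_e$ and never leaves it. This settles the case that $w$ skips $e$.
If $w$ takes $e$, then the other end never does. So $w$ finishes $e$ only
when $e$ is dropped with $x_e=y_e$.

For $e=f_{w'}$ with $w'$ a child of $w$, use induction from the leaves of
$F$. Once $w'$ takes $e$, it has finished all its other arcs, so
$\delta(w',e)\ge0$ from then on. If $w$ finishes $e$ before that time, then
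$e$ was dropped as the exit of $w$. Hence $\delta(w,e)\le0$, and $e$ stays
outside $T$ until $w'$ takes it. This proves the claim.

It follows that a final exit moves towards its value at $y$ and never passes
it. Thus each push stays in the current $B(x,y)$, and the walk is direct.
It has at most $2|E|$ moves, one for each list entry.

The procedure stops with $r$ active. By the claim, all $\delta(r,e)$ are then
zero. Suppose that $w$ has finished the arc $f_{w'}$ of a child $w'$ and
that $\delta(w,f_{w'})=0$. This arc is unpinned by our assumption, so it is
in $T$, and therefore $w'$ has taken it. Then $w'$ has finished all its
other arcs, and all $\delta(w',e)$ are zero. By induction from the root,
$x=y$.

If some arcs $e\in F$ are pinned at $y$, shift each such wall $y_e$ by
$\varepsilon$ away from $x_e$ and run the procedure. Along some sequence
$\varepsilon\to0$, the same trees and entering arcs occur and the walks
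converge. The limit consists of moves for the original walls and lies in
$B(x,y)$. It crosses no wall twice, since a double crossing would persist
for small $\varepsilon>0$.

For (S), add $y_t$ to the walls of $t$. Replace $y$ by a vertex of the
polytope $\{z\in B(x,y)\colon z_t=y_t\}$. Work in the component of $t$. As
$x_t\ne y_t$, the arc $t$ is not a bridge there, and we can choose $F$ with
$t\notin F$. Initially $t\in T$. Let the first active node be the end of $t$
at which $\delta$ is negative. This node never takes $t$. So $t$ remains the
exit of its other end, and moves only towards $y_t$, until it reaches $y_t$.
We stop at that moment. The new wall has not served as a pin in any move,
and the same holds after passing to the limit.
\end{proof}

\subsection{Tensions}

A \emph{tension} of a directed graph is a vector $x_{(i,j)}=\pi_i-\pi_j$,
where $\pi$ is a potential on the nodes. Growing a tree of tight arcs, as we
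do next, is also the basic device of~\cite{BFH}.

\begin{lemma}\label{lem:tens}
The space of tensions of a directed graph is $2$-navigable.
\end{lemma}

\begin{proof}
We may assume that the graph is connected. Fix a node $r$ and normalize
$\pi_r=0$. A \emph{descent for $y$} maintains a vertex $x$, a spanning tree
$T$ of pinned arcs, and the node set $X$ of a subtree of $T$. Initially
$X=\{r\}$. In one step, choose an arc $e\in T$ with exactly one end in $X$,
and let $S$ be the component of $T-e$ that avoids $X$. Lower the potential
on $S$ uniformly, as far as $B(x,y)$ allows. Replace $e$ in $T$ by an arc
$e'$ that prevents further lowering; possibly $e'=e$. If $e'$ has an end in
$X$, add its other end to $X$.

The resulting walk is direct for $y$. By induction, each node of $X$ has the
least potential that it can have in the current $B(x,y)$. An arc is chosen
at most once: it has an end in $X$, so if it returns to $T$, then both its
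ends lie in $X$. After at most $|E|$ steps, $X$ contains all nodes. The
descent thus ends at a vertex $w$ whose potential is componentwise least in
$B(w,y)$.

For (C), run a second descent, from $y$ and for $w$. It ends at a vertex
$w'\in B(y,w)$ that is least in $B(w',w)$. So $w\le w'\le w$ as potentials.
The first descent followed by the reverse of the second is a direct walk
from $x$ to $y$ with at most $2|E|$ moves.

For (S), name the ends of $t$ as $r$ and $i$ in such a way that $\pi_i$ has
to decrease. As long as $x_t\ne y_t$ we have $i\notin X$, because
$y\in B(x,y)$. Always choose $e$ with $i\in S$, and stop when $x_t=y_t$.
\end{proof}

\subsection{Small regular subspaces}

\begin{lemma}\label{lem:small}
Every regular subspace of $\R^k$ is $6^k$-navigable.
\end{lemma}

\begin{proof}
Let $x$ be a vertex, $y$ a point, and $t$ any coordinate, say with
$y_t\ge x_t$. Call $e$ \emph{bad} for $(x,y)$ if it has a wall strictly
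between $x_e$ and $y_e$, and $z_e$ is not an affine function of $z_t$ on
$B(x,y)$. A coordinate that is bad for a pair of points of $B(x,y)$ is bad
for $(x,y)$. We claim that if at most $s$ coordinates are bad, then some
$t$-monotone walk from $x$, direct for $y$ and with at most $2^s3^k$ moves,
reaches a vertex $z$ with $z_t\ge y_t$.

If no coordinate is bad, follow an increasing edge path of $B(x,y)$ from its
vertex $x$ to a maximizer of $z_t$. This polytope has at most $3^k$
vertices, and every coordinate that can cross a wall changes monotonically.

Otherwise let $e$ be bad, say with $x_e<y_e$. Let $\omega$ be its first wall
above $x_e$, and let $y'$ maximize $z_t$ over
$\{z\in B(x,y)\colon z_e\le\omega\}$. Then $e$ is not bad for $(x,y')$. By
induction we reach a vertex $x'$ that is also a maximizer. If $x'_t\ge y_t$,
we are done. If not, then $x'_e=\omega$, since otherwise a small step
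towards $y$ would improve $x'$.

For $\xi\ge\omega$ consider the concave function
\[
f(\xi)=\max\{z_t\colon z\in B(x',y),\ z_e=\xi\}.
\]
The edges of $B(x',y)$ are parallel to circuits, so the slopes of $f$ lie in
$\{0,\pm1\}$. As $f(\omega)=x'_t<y_t\le\max f$, the slope is $1$ up to the
first maximizer of $f$. Let $y''\in B(x',y)$ attain $f$ there. Both $x'$ and
$y''$ lie in the face of $B(x',y)$ that maximizes $z_t-z_e$. This face is
obtained by fixing some coordinates at walls, so it contains $B(x',y'')$.
Hence $e$ is not bad for $(x',y'')$. A second application of the induction
hypothesis proves the claim.

Stopping the walk at level $y_t$ gives (S). For (C), apply the claim
successively to each coordinate $t$ that is pinned at $y$. Since $y_t$ is an
end of its interval, the walk reaches $z_t=y_t$, and later walks do not
change this coordinate. After at most $k$ rounds we are at $y$.
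\end{proof}

\section{Gluing along 2-sums}\label{sec:glue}

We now prove Lemma~\ref{lem:plain}. Let $P=W\cap[a,b]$ and $m=|E|$. A direct
sum gives a product of polytopes, and diameters add under products. So we
may assume that $M(W)$ is connected and $m\ge3$.

A connected matroid is a tree of 2-sums of 3-connected minors of itself
\cite[Section~8.3]{Ox}. In linear terms, each node $\nu$ of a tree carries a
subspace $W_\nu\subseteq\R^{E_\nu}$ with $|E_\nu|\ge3$. Adjacent nodes share
one coordinate, a \emph{marker}, and the remaining coordinates partition
$E$. Thus $\sum_\nu|E_\nu|\le3m$. The space $W$ is obtained by dropping the
markers from the vectors whose restriction to each $E_\nu$ lies in $W_\nu$.
No marker is a loop, so each is determined by the original coordinates on
either side of it. We keep the markers as additional coordinates of $P$.

Seymour~\cite{Sey} proved that a 3-connected regular matroid without an
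$R_{12}$ minor is graphic, cographic or $R_{10}$. Real representations of a
regular matroid are unique up to rescaling coordinates. By
Lemmas~\ref{lem:circ}--\ref{lem:small}, every $W_\nu$ is therefore
$K$-navigable with $K=6^{10}$.

\subsection{Tracks}

Root the tree. For a node $\nu$ other than the root, let $t_\nu$ be the
marker shared with its parent. Let $Q_\nu$ be the polytope defined by the
subspaces and bounds in the subtree of $\nu$, and let $Q^\nu$ be the one
defined by the rest of the tree. For the root, $Q_\nu=P$. Points of $P$ are
pairs of points of $Q_\nu$ and $Q^\nu$ that agree on $t_\nu$. At a vertex of
$P$, the coordinate $t_\nu$ is injective on the smallest face containing
either part. So each part is a vertex, or lies on an edge on which $t_\nu$
is not constant.

A \emph{track} for $\nu$ is an edge path in $Q_\nu$ along which $t_\nu$ is
monotone. If it has $\ell_\nu$ edges, we parametrize it by
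\emph{positions} in $[0,\ell_\nu]$, with the vertices at the integers. An
edge on which $t_\nu$ is constant is \emph{level}. A position is
\emph{proper} unless it is interior to a level edge.

Suppose that every child $i$ of $\nu$ has a track. We give walls to $W_\nu$.
An original coordinate $e$ has the walls $a_e,b_e$. The walls of $t_i$ are
its values at the vertices of the track of $i$. The walls of $t_\nu$ are the
ends of an interval $I$, to be chosen later, and we write $Q_\nu(I)$ for the
part of $Q_\nu$ with $t_\nu\in I$. At the root there is no such constraint.
A point $x$ of $W_\nu$, together with positions $\alpha_i$ at which $t_i$ has
the value $x_{t_i}$, determines a point $(x,\alpha)$ of $Q_\nu(I)$. For
proper positions, $(x,\alpha)$ is a vertex of $Q_\nu(I)$ if and only if $x$
is a vertex. Indeed, a pinned child is at a vertex of $Q_i$, and any other
child lies inside an edge parametrized by $t_i$.

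\begin{lemma}\label{lem:lift}
Let $(x,\alpha)$ and $(y,\beta)$ be points with proper positions. A walk
from $x$ to $z$ that is direct for $y$ and has $k$ moves lifts to a path from
$(x,\alpha)$ to a point $(z,\gamma)$, consisting of at most
$k+\sum_i(|\alpha_i-\gamma_i|+1)$ segments of edges of $Q_\nu(I)$. Each
$\gamma_i$ is proper and within distance $1$ of the interval between
$\alpha_i$ and $\beta_i$. If $z=y$ is a vertex, we can take $\gamma=\beta$.
\end{lemma}

\begin{proof}
Say $\alpha_i\le\beta_i$. The positions in
$[\lfloor\alpha_i\rfloor,\lceil\beta_i\rceil]$ cover exactly the interval of
$t_i$ in $B(x,y)$. Let child $i$ follow the walk within this range. It runs
through level edges only when this is needed for $t_i$ to leave a wall, or
at the very end in order to reach $\beta_i$. Everything else waits in the
meantime. At such a moment the walk is at a vertex, because pinning a
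coordinate that varies along a move removes the last degree of freedom. So
a level edge of the track lifts to an edge of $Q_\nu(I)$.

Between consecutive wall crossings of a move, each child either rests at a
vertex or stays on one edge that is not level. These pieces therefore lift
to segments of edges as well.

As the walk is direct, it crosses each wall at most once, and in the
direction of $y$. Each crossing and each traversed level edge adds one
segment. These can be charged to distinct integers in $(\alpha_i,\gamma_i]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plain}}

Let $u$ and $v$ be vertices of $P$. We start at $u$ and process the nodes,
each after all its children. We keep the following invariant: every
processed node $i$ whose parent is unprocessed has a track containing the
restrictions to $Q_i$ of both $v$ and the current vertex.

Consider a node $\nu$ other than the root, and write $t=t_\nu$. Let
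$(x,\alpha)$ and $(y,\beta)$ be the restrictions to $Q_\nu$ of the current
vertex and of $v$. These positions are proper.

\emph{Building the track.} Choose $I$ so large that its ends are never
reached. Since $v$ is a vertex of $P$, no nonzero vector of $W_\nu$ vanishes
on $t$ and on all coordinates pinned at $y$. So either $y$ is a vertex, or
$B(y,y)$ is a segment on which $t$ varies. In the latter case, move along it
towards the level $x_t$, until this level or a vertex is reached. Then apply
(S). This gives a $t$-monotone walk from $y$, direct for $x$, with at most
$K|E_\nu|+1$ moves. Stop it at the first point $z$ with $z_t=x_t$.

Lift this walk to a path from $(y,\beta)$ to $(z,\gamma)$. Neither end is
interior to a level edge of $Q_\nu$. Completing the first and last edges
gives a track for $\nu$ with
\begin{equation}\label{eq:track}
\ell_\nu\le K|E_\nu|+1+\sum_i(|\beta_i-\gamma_i|+1).
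\end{equation}

\emph{Moving onto the track.} Let $\Phi$ be the smallest face of $Q^\nu$
that contains the other part of the current vertex. Now take $I=t(\Phi)$;
this is the \emph{band} of~\cite{BGL}. Then $Q_\nu(I)$ is isomorphic to the
face of $P$ on which the other part lies in $\Phi$, and $x$ is a vertex for
the new walls.

Choose a vertex $z'$ of $B(z,z)$ for these walls. Let $\gamma_i'=\gamma_i$
if $t_i$ is pinned at $z$. Otherwise let $\gamma'_i$ be the position over
$z'$ on the edge that contains $\gamma_i$. The point $(z',\gamma')$ lies in
the smallest face of $Q_\nu$ containing $(z,\gamma)$, hence on the new
track. By (C) and Lemma~\ref{lem:lift}, we reach it along
\begin{equation}\label{eq:cost}
c_\nu\le K|E_\nu|+\sum_i(|\alpha_i-\gamma_i|+2)
\end{equation}
edges of $P$. All tight bounds outside the subtree of $\nu$ remain tight.
The other processed subtrees therefore stay on their tracks, and the
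invariant holds.

\emph{Counting.} By Lemma~\ref{lem:lift},
$|\alpha_i-\gamma_i|+|\beta_i-\gamma_i|\le\ell_i+2$. Since $\nu$ has fewer
than $|E_\nu|$ children, \eqref{eq:track} and \eqref{eq:cost} give
\[
c_\nu+\ell_\nu\le(2K+5)|E_\nu|+\sum_i\ell_i .
\]
At the root, (C) and Lemma~\ref{lem:lift} lead straight to $v$, and the same
inequality holds with $\ell_\nu=0$. On summing over the tree, the lengths of
the tracks cancel. Our path from $u$ to $v$ thus has at most $3(2K+5)m$
edges. \qed

\section{The case of an unbounded dual network}\label{sec:unbounded}

For difference constraints, a variant of the descent works without
boundedness. Let $G$ be a connected directed graph with $m$ arcs and a
distinguished node $r$, and let
\[
P=\{\pi\colon\pi_r=0,\ \pi_i-\pi_j\le b_e\text{ for every arc }e=(i,j)\}.
\]

\begin{theorem}
The diameter of $P$ is at most $2m$.
\end{theorem}

\begin{proof}
We show that one particular vertex is within distance $m$ of all others.
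Start at any vertex, with a spanning tree $T$ of tight arcs and $X=\{r\}$.
The set $X$ will always span a subtree of $T$, and potentials on $X$ are
never changed. We alternate between two kinds of phases.

An odd phase runs as long as some arc leaves $X$. Let $S$ be the component
of $T-X$ that contains its head, and let $e$ be the arc of $T$ between $X$
and $S$. If $e$ points into $S$, add its head to $X$. Otherwise lower the
potential on $S$ until an arc $e'$ entering $S$ is tight, and replace $e$ by
$e'$. This step is trivial or follows an edge of $P$. If the tail of $e'$ is
in $X$, add its head to $X$ at once. An even phase is the same with all
directions reversed and with potentials raised.

After an odd phase, $X$ consists of the nodes reachable from the set $X'$
with which the phase began. Each new node is reached from $X'$ by a directed
path of tight arcs. Its potential is thus the least possible in $P$, given
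the potentials on $X'$. The symmetric statement holds for even phases. By
induction, the set $X$ and its potentials at the end of each phase do not
depend on the starting vertex. As $G$ is connected, $X$ eventually contains
all nodes.

An arc that is removed from $T$ has an end in $X$. If it returns to $T$, its
other end joins $X$, and it is never removed again. So there are at most $m$
steps.
\end{proof}

\section{Remarks}

\subsection{Which summands enter the bound?}

The large constant in Lemma~\ref{lem:plain} comes from $R_{10}$ alone. If
all 3-connected summands are graphic or cographic, then $K=2$ and the
diameter is at most $27m$. By Lemma~\ref{lem:small}, the proof also allows
arbitrary regular summands with at most $k$ elements, and then gives the
bound $O(6^km)$. For instance, 2-sums of any number of copies of $R_{12}$
have linear diameter.

\subsection{Many 3-sums}

A 2-sum costs nothing in Section~\ref{sec:glue} because a child is seen by
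its parent as a single coordinate with walls, and a direct walk passes each
wall once. Across a 3-sum, the parent sees a subdivision of a plane, whose
walls need not be full lines. We avoid this by fixing one coordinate of each
such plane, and the powers of $q$ are the cost of choosing and then removing
these extra equations. Whether the dependence on $q$ can be eliminated
remains open.

\end{document}
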